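# A Non-Equilibrium Mermin–Wagner Theorem for Maximum Entropy Texture Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy models with neural network features are observed to lose the periodic organization of regular textures. We prove that in the plane this loss is unavoidable at fine resolution. The reference measure is Gaussian white noise. The features come from a fixed Lipschitz, piecewise smooth network, such as a ReLU network, acting on smooth compactly supported filters. Under a fourth moment assumption, we bound the mean largest Fourier peak of a random image, on tiles of side $L$ and in a fixed band away from zero, by $C(1/L+h+\varepsilon)^\eta$. Here $h$ is the pixel size and $\varepsilon$ is the Fisher information per unit area relative to a Gibbs measure with bounded parameter. It follows that the macrocanonical and microcanonical models of a non-degenerate exemplar have no periodic order as $L\to\infty$ and $h\to0$. It also follows that Langevin synthesis, with small steps and bounded, slowly varying parameters, erases the order of its initialization down to the level set by $L$ and $h$. This happens at a polynomial rate in time average, uniformly in the image size and without any mixing assumption. An example shows that the term $h$ cannot be removed.

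## 1 Introduction

A regular texture, such as a brick wall or a woven fabric, repeats a pattern coherently over the whole image. Its Fourier transform has sharp peaks away from the origin. Such textures are easy to describe, yet they are among the hardest inputs for parametric synthesis.

Parametric methods match spatial averages of local features. The constraints can be imposed on each sample, as in the microcanonical models of [2,10]. They can also be imposed in expectation, as in the macrocanonical models of Zhu, Wu and Mumford [21]. De Bortoli, Desolneux, Galerne and Leclaire [4] studied the second approach for real-valued images and neural network features. Their algorithm, SOUL, alternates Langevin steps and parameter updates, and it is analyzed further in [5]. They report that regular textures come out without their spatial organization, although the initialization has the covariance of the exemplar. Similar failures have led to spectrum and autocorrelation constraints [11,14]. This raises two questions. Could better local features produce periodic order? If not, could a slowly mixing sampler keep the order present in its initialization?

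Statistical mechanics suggests an obstruction. By the Mermin–Wagner principle [17,18], continuous symmetries are not broken in planar systems at equilibrium. For spin systems this was developed in [6,13,16], with power-law bounds and with singular interactions. For particle systems, the absence of crystalline order was proved by Fröhlich and Pfister [9] and by Richthammer [19]. These theorems concern exact Gibbs measures. They do not describe a Markov chain which has not mixed. Without mixing, one still knows that the time average of the Fisher information is small. This fact is used in [1,15] to study slowly mixing chains.

Our main contribution is a Mermin–Wagner theorem under this much weaker hypothesis. We state it in Section 2 and prove it in Section 3. Localized translations with a logarithmic profile, and the second order estimate of their cost, are classical [6,9,17]. The new step is a contraction inequality for *signed* densities. Its error is linear in the gradient of the density, so it can be iterated across scales out of equilibrium. In Section 4 we show that periodic order has an entropy cost proportional to the area, and we treat the macrocanonical and microcanonical models. In Section 5 we prove the polynomial loss of order along Langevin and SOUL iterations. We know of no earlier bound of this kind for Langevin dynamics started away from equilibrium.

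All our bounds contain the pixel size $h$, and they are informative when the filters are finely sampled. Section 4.3 shows that a coarse grid can sustain order. The exponent $\eta$ depends on the network and may be very small, so we do not claim a numerical explanation of the experiments of [4].

## 2 Maximum entropy models

### 2.1 Images and neural network features

We consider gray-level images on the torus $\mathbb T=(\mathbb R/n\mathbb Z)^2$ of area $N=n^2$, where $n\geq4$ is an integer. The scalar product $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|$ and gradients with respect to the image are those of $L^2(\mathbb T)$. The pixel size $h$ is either $0$ or the inverse of an integer.

- If $h>0$, images belong to the space $E_h$ of functions which are constant on each pixel. Its dimension is $d=N/h^2$. The reference measure $\mu_h$ is the standard Gaussian measure on $E_h$. In the notation of [4], $J(x)=e^{-\|x\|^2/2}$.
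- If $h=0$, the reference $\mu_0=\mu$ is white noise, which is carried by the Sobolev space $H^{-2}(\mathbb T)$. Gradients are then Malliavin gradients.

Let $\psi=(\psi_1,\dots,\psi_m)$ be filters in $C_c^\infty((-1,1)^2)$ and let $\Phi:\mathbb R^m\to\mathbb R^p$ be a network. After a linear change of $\Phi$, we may take the filters orthonormal. Let $[u]$ be the lower left corner of the pixel containing $u$, with $[u]=u$ if $h=0$. We set
$$\psi_u=\psi(\cdot-u),\qquad y_u(x)=\langle x,\psi_u\rangle\in\mathbb R^m,\qquad f(x)=\frac1N\int_{\mathbb T}\Phi(y_{[u]}(x))\,du .$$
For $h>0$, this is the mean output of a network whose first layer is a discrete convolution. The following assumption is in force throughout.

**A.** *The map $\Phi$ is Lipschitz. There is a finite family of hyperplanes such that its Jacobian $\mathrm d\Phi$ exists and is Lipschitz on each connected component of their complement.*

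This holds for networks of any depth with ReLU units and max-pooling. It also holds for smooth units with bounded first and second derivatives, and for Gram matrices of clipped ReLU layers. On the hyperplanes we give $\mathrm d\Phi$ any bounded measurable values.

For $\theta$ in a fixed bounded set $\Theta\subset\mathbb R^p$, we define the energy and the Gibbs measure
$$U_\theta=N\,\theta\cdot f,\qquad \Pi_\theta\propto e^{-U_\theta}\mu_h .$$
Constants $C,c>0$ may change from line to line. They never depend on $n$, $h$, $\theta\in\Theta$ or the tile size $L$ introduced below.

Let $\psi_u^h$ be the projection of $\psi_{[u]}$ on $E_h$, with $\psi^0_u=\psi_u$, and let $y_u^h(x)=\langle x,\psi_u^h\rangle$. The function $\psi_u^h$ is supported in $u+[-2,2]^2$, and $\|\psi_u^h-\psi_u\|_\infty\leq Ch$. We have
$$\nabla U_\theta(x)=\int\theta^{\top}\mathrm d\Phi(y_u^h(x))\,\psi_u^h\,du,\qquad \|\nabla U_\theta(x)\|_\infty\leq C. \tag{1}$$
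The Cauchy–Schwarz inequality gives
$$\Big\|\int c_u\cdot\psi_u^h\,du\Big\|^2\leq C\int|c_u|^2du,\qquad \int|\langle e,\psi_u^h\rangle|^2du\leq C\|e\|^2. \tag{2}$$

We say that a random image $X$ satisfies $\mathbf M(\kappa)$ if $\mathbb E\langle X,e\rangle^4\leq\kappa\|e\|^4$ for every $e$ supported in a unit square. Examples are bounded images, white noise, and Gaussian fields with bounded mean and variance.

**Lemma 1.** *If $|V(x+e)-V(x)|\leq C\|e\|_{L^1}$ for all $x,e$, then the probability measure proportional to $e^{-V}\mu_h$ satisfies $\mathbf M(\kappa)$, with $\kappa$ depending only on $C$.*

*Proof.* Let $e$ have unit norm and be supported in a unit square. The Cameron–Martin formula, applied to the projection of $e$ on $E_h$ if $h>0$, gives $\mathbb E\exp(s\langle X,e\rangle)\leq \exp(s^2/2+C|s|)$ for all $s\in\mathbb R$. ∎

### 2.2 Measuring regularity

Fix a Lipschitz function $g:\mathbb R^m\to\mathbb R$ and a frequency band $\mathcal K=\{\xi:\xi_0\leq|\xi|\leq\xi_1\}$ with $\xi_0>0$. The map $u\mapsto g(y_u(x))$ can be a blurred copy of the image or any channel of the network.

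**Definition 1.** *Let $L\geq1$ divide $n$, and cut $\mathbb T$ into square tiles $Q$ of side $L$. The periodic order of $x$ at scale $L$ is*
$$S_L(x)=\frac{L^2}{N}\sum_Q\ \sup_{\xi\in\mathcal K}\Big|\frac1{L^2}\int_Q g(y_u(x))\,e^{-i\xi\cdot u}\,du\Big| .$$

If $x$ is periodic and $g(y_u(x))$ has a non-zero Fourier coefficient in $\mathcal K$, then $S_L(x)$ stays away from zero as $L\to\infty$. The frequency and the phase may vary from tile to tile, so $S_L$ also detects patchworks of large regular grains. Note that
$$|S_L(x)-S_L(x')|\leq\frac CN\int|y_u(x)-y_u(x')|\,du, \tag{3}$$
and that $\mathbb E S_L(X)\leq C$ under $\mathbf M(\kappa)$.

If $\nu$ has a density $q\in W^{1,1}(\mu_h)$, its relative Fisher information is $I(\nu|\Pi_\theta)=\int\|\nabla\log q+\nabla U_\theta\|^2d\nu$. Otherwise it is infinite. We allow a random parameter in the main theorem, because SOUL produces one.

**Theorem 1 (Order and Fisher information).** *Assume* **A**. *Let $X$ satisfy $\mathbf M(\kappa)$, let $\vartheta$ be a random variable with finitely many values in $\Theta$, and set*
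$$\varepsilon=N^{-1}\,\mathbb E\,I\big(\mathrm{law}(X|\vartheta)\,\big|\,\Pi_\vartheta\big).$$
*Then*
$$\mathbb E S_L(X)\leq C\,(1/L+h+\varepsilon)^\eta .$$
*The exponent $\eta\in(0,1/2)$ depends only on $\psi$, $\Theta$, $\xi_0$ and the Lipschitz constant of $\Phi$. The constant $C$ depends only on $\psi,\Phi,\Theta,g,\mathcal K$ and $\kappa$.*

## 3 Deformations and Fisher information

This section proves Theorem 1. We set $\varepsilon_0=1/L+h+\varepsilon$. Since $\mathbb ES_L(X)\leq C$, we may assume that $\varepsilon_0$ is small. Let $q$ be the density of $X$ given $\vartheta$, and let $r=\nabla\log q(X)+\nabla U_\vartheta(X)$. Thus $\mathbb E\|r\|^2=N\varepsilon$.

### 3.1 Smoothing

The gradient of a ReLU network is discontinuous. The next lemma shows that its jumps are rarely met. It does not require $\varepsilon$ to be small.

**Lemma 2.** *In the setting of Theorem 1, let $h$ be small enough and let $0<\iota\leq1$. If a random field $(z_u)$ satisfies $\mathbb E|z_u-y_u^h(X)|^2\leq\iota^2$ for all $u$, then*
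$$\frac1N\int\mathbb E\,|\mathrm d\Phi(z_u)-\mathrm d\Phi(y_u^h(X))|^2\,du\leq C\sqrt\iota\,(1+\sqrt\varepsilon).$$

*Proof.* Let $\{l\cdot y=b\}$, with $|l|=1$, be one of the hyperplanes. The function $e_u=l\cdot\psi_u^h$ has norm at least $1/2$. For $s>0$, take $\chi$ with $\chi'=\mathbf 1_{[b-s,b+s]}$ and $|\chi|\leq s$. Gaussian integration by parts gives
$$\|e_u\|^2\,\mathbb P(|\langle X,e_u\rangle-b|\leq s)=\mathbb E\big[\chi(\langle X,e_u\rangle)\,\langle X+\nabla U_\vartheta(X)-r,e_u\rangle\big]\leq s\,(C+\mathbb E|\langle r,e_u\rangle|).$$
By (2), the average of this probability over $u$ is at most $Cs(1+\sqrt\varepsilon)$.

Suppose that $y_u^h(X)$ is farther than $s$ from every hyperplane and that $|z_u-y_u^h(X)|\leq s$. Then the two Jacobians differ by at most $Cs$. In all other cases they are bounded. The quantity to estimate is therefore at most $C(s^2+s(1+\sqrt\varepsilon)+\iota^2/s^2)$. Take $s=\sqrt\iota$. ∎

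Let $\tilde\Phi$ be the convolution of $\Phi$ with a smooth probability density supported in the ball of radius $\varepsilon_0$. Define
$$V_\theta(x)=\int\theta\cdot\tilde\Phi(y_u(x))\,du,\qquad\tilde\Pi_\theta\propto e^{-V_\theta}\mu .$$
The measure $\tilde\Pi_\theta$ is invariant under all translations of $\mathbb T$. A deformation moves white noise at infinite speed in $L^2$, so we need to control gradients in a stronger norm.

**Lemma 3.** *There is a random image $\tilde X$ satisfying $\mathbf M(C)$ with the following properties.*

1. *For all $u$, $\mathbb E|y_u(\tilde X)-y_u(X)|^2\leq C\varepsilon_0^2$.*
2. *Given $\vartheta$, the law of $\tilde X$ has a positive density $\rho$ with respect to $\tilde\Pi_\vartheta$. This density is $C^1$ on $H^{-3}(\mathbb T)$, and it is bounded with its derivative on bounded sets.*
3. *$\mathbb E\|\nabla\log\rho(\tilde X)\|_{H^3}^2\leq CN\varepsilon_0^{1/4}$.*

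*Proof.* If $h>0$, we first add to $X$ an independent white noise on $E_h^\perp$, and we view $q$ and $U_\theta$ as functions of the projection on $E_h$. This leaves $r$ and $y_u^h(X)$ unchanged and preserves $\mathbf M(C)$. It changes $y_u(X)$ by $O(h)$ in quadratic mean.

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ on the unit disc and to $0$ outside the disc of radius $2$. Set $\Lambda=\varepsilon_0^{-1/24}$, and let $M$ be the Fourier multiplier with symbol $(1-\varepsilon_0^2)\chi(\xi/\Lambda)$. With an independent white noise $W$, define
$$\tilde X=MX+(\mathrm{Id}-M^2)^{1/2}W .$$

Let $\|e\|_*$ be the sum of the $L^2$ norms of $e$ over the unit cells. Then $\mathbb E\langle X,e\rangle^4\leq C\|e\|_*^4$. The kernel of $M$ is bounded in $L^1$, so $\|Me\|_*\leq C\|e\|_*$, and $\tilde X$ satisfies $\mathbf M(C)$. Since $\psi$ is smooth,
$$\|(\mathrm{Id}-M)\psi_u\|_*+\|(\mathrm{Id}-M^2)^{1/2}\psi_u\|\leq C(\varepsilon_0+\Lambda^{-24})\leq C\varepsilon_0 .$$
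This proves the first property, and also $\mathbb E|y_u(\tilde X)-y_u^h(X)|^2\leq C\varepsilon_0^2$. The Jacobian $\mathrm d\tilde\Phi$ is an average of translates of $\mathrm d\Phi$ by at most $\varepsilon_0$. Hence Lemma 2, (1) and (2) give
$$\mathbb E\|\nabla V_\vartheta(\tilde X)-\nabla U_\vartheta(X)\|^2\leq CN\sqrt{\varepsilon_0}.$$

By Mehler's formula, the conditional density of $\tilde X$ with respect to $\mu$ is $\tilde q(x)=\mathbb E_W\,q(Mx+(\mathrm{Id}-M^2)^{1/2}W)$. The operator $M$ has finite rank and norm less than $1$. So $\tilde q$ is a positive smooth function of finitely many Fourier coefficients, and $\rho\propto\tilde q\,e^{V_\vartheta}$ has the second property.

Differentiating Mehler's formula gives $\nabla\log\tilde q(\tilde X)=M\,\mathbb E[\nabla\log q(X)\,|\,\tilde X,\vartheta]$. Therefore
$$\nabla\log\rho(\tilde X)=M\,\mathbb E\big[r+\nabla V_\vartheta(\tilde X)-\nabla U_\vartheta(X)\,\big|\,\tilde X,\vartheta\big]+(\mathrm{Id}-M)\nabla V_\vartheta(\tilde X).$$
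The mean squared $H^3$ norm of the first term is at most $C\Lambda^6N\sqrt{\varepsilon_0}=CN\varepsilon_0^{1/4}$. That of the second is at most $CN\varepsilon_0^2$, because $\|\nabla V_\vartheta\|_{H^{27}}\leq C\sqrt N$ by the analogue of (1). ∎

### 3.2 A contraction inequality at one scale

Fix $\theta$ and drop it from the notation. Up to an additive constant, $V=\int\varphi(y_u)\,du$, where $\varphi$ is smooth, $\varphi(0)=0$ and $|\nabla\varphi|\leq C$.

Let $B_R=(-R,R)^2$, and let $\mathcal F_R$ be the $\sigma$-algebra generated by the image in $B_R$. For a function $\rho$ of arbitrary sign, define
$$|\rho|_R=\tilde\Pi\big(|\tilde\Pi(\rho\,|\,\mathcal F_R)|\big),\qquad \mathcal E_R(\rho)=\tilde\Pi\big(w_R^2\,\|\nabla\rho\|_{H^3(B_R)}\big),$$
where
$$w_R(x)=1+\sup\{\langle x,e\rangle:\ e\in C_c^\infty(B_R),\ \|e\|_{H^2}\leq1\}.$$
Thus $|\rho|_R$ is the total variation norm of $\rho\tilde\Pi$ as seen in $B_R$. We write $\rho^t(x)=\rho(x(\cdot+t))$ and $R_0=\max(1,\pi/\xi_0)$.

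The triangle inequality bounds $|\rho-\rho^t|_R$ by twice the norm of $\rho$ in a larger box. The next proposition removes the factor two.

**Proposition 1.** *There is $\lambda\geq36$, depending only on $\psi,\Theta,\xi_0$ and the Lipschitz constant of $\Phi$, with the following property. Let $\rho$ be bounded and $C^1$ on $H^{-3}(\mathbb T)$, with bounded derivative. If $|t|\leq\pi/\xi_0$ and $R_0\leq R\leq n/(2\lambda)$, then*
$$|\rho-\rho^t|_R\leq|\rho|_{\lambda R}+CR\,\mathcal E_{\lambda R}(\rho).$$

*Proof.* We choose $\lambda$ at the end. Until then, constants do not depend on it. Write $\mathfrak m=|\rho|_{\lambda R}$, $\mathcal E=\mathcal E_{\lambda R}(\rho)$, $w=w_{\lambda R}$ and $B=B_{\lambda R-2}$.

*Step 1: localization.* Let $\bar\rho=\tilde\Pi(\rho\,|\,\mathcal F_{\lambda R})$. No receptive field $u+(-1,1)^2$ meets both $B$ and the exterior of $B_{\lambda R}$. So the conditional law of the exterior given $\mathcal F_{\lambda R}$ does not depend on the image in $B$. We may therefore differentiate under the conditional expectation along perturbations supported in $B$. This gives $\nabla\bar\rho=\tilde\Pi(\nabla\rho\,|\,\mathcal F_{\lambda R})$ on $B$, and
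$$\tilde\Pi\big(w^2\|\nabla\bar\rho\|_{H^3(B)}\big)\leq\mathcal E. \tag{4}$$
Let $\sigma=|\bar\rho|\,\tilde\Pi$. This is a positive measure of mass $\mathfrak m$.

*Step 2: the deformation.* Take a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define the vector field
$$\tau(u)=\chi\Big(\frac{\log(|u|/3R)}{\log(\lambda/6)}\Big)\,t .$$
It equals $t$ on $B_{2R}$ and vanishes for $|u|\geq\lambda R/2$. Let $\alpha(u)$ be the largest absolute value of its derivatives of orders $1$ to $3$ on $u+[-1,1]^2$. Then $\alpha$ is supported in $\{R\leq|u|\leq\lambda R/2+2\}$, and $\alpha(u)\leq C/(|u|\log\lambda)$. Hence
$$\int\alpha^2\leq\frac C{\log\lambda},\qquad\int\alpha\leq C\lambda R. \tag{5}$$
The first bound is where dimension two is essential.

Let $\phi_s$ be the flow of $\tau$, and define $G_s$ by
$$\langle G_sx,e\rangle=\big\langle x,(e\circ\phi_s)\sqrt{\det\nabla\phi_s}\,\big\rangle .$$
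The action on $e$ is unitary, so the group $(G_s)$ preserves $\mu$. Let $DF=\frac{d}{ds}F\circ G_s|_{s=0}$. Then
$$D\bar\rho(x)=\big\langle x,(\tau\cdot\nabla_u+\tfrac12\operatorname{div}\tau)\nabla\bar\rho(x)\big\rangle,\qquad|D\bar\rho|\leq Cw\,\|\nabla\bar\rho\|_{H^3(B)} .$$

Let $F$ be $\mathcal F_R$-measurable with $|F|\leq1$. Then $F\circ G_1=F^{-t}$, and this function is $\mathcal F_{2R}$-measurable. Translation invariance gives $\tilde\Pi((\rho-\rho^t)F)=\tilde\Pi(\bar\rho\,(F-F\circ G_1))$. Since $(G_s)$ preserves $\mu$,
$$\|\bar\rho e^{-V}-(\bar\rho e^{-V})\circ G_{-1}\|_{L^1(\mu)}\leq\|D(\bar\rho e^{-V})\|_{L^1(\mu)} .$$
Taking the supremum over $F$, we obtain
$$|\rho-\rho^t|_R\leq\sigma(|DV|)+C\mathcal E. \tag{6}$$

*Step 3: integration by parts.* Let $F$ be $C^1$, with $F$ and its derivative of polynomial growth, and let $e\in C_c^\infty(B)$. The identity $\int D(F|\bar\rho|e^{-V})\,d\mu=0$ and Gaussian integration by parts give
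$$|\sigma(F\,DV)-\sigma(DF)|\leq C\,\tilde\Pi\big(|F|\,w\,\|\nabla\bar\rho\|_{H^3(B)}\big), \tag{7}$$
$$\big|\sigma\big(F\,(\langle x,e\rangle+\partial_eV)\big)-\sigma(\partial_eF)\big|\leq\|e\|\,\tilde\Pi\big(|F|\,\|\nabla\bar\rho\|_{H^3(B)}\big). \tag{8}$$

Suppose that $e$ is supported in a receptive field inside $B$ and that $\|e\|_{H^2}\leq1$. Put $z=\langle x,e\rangle$, so that $|z|\leq w$ and $|\partial_eV|\leq C$. Taking $F=z|z|$ in (8) and using (4) gives $\sigma(|z|^3)\leq\sigma(2|z|+Cz^2)+\mathcal E$. Thus
$$\sigma(|\langle x,e\rangle|^3)\leq C(\mathfrak m+\mathcal E). \tag{9}$$

*Step 4: the second variation.* For a diffeomorphism $\phi$ of $\mathbb T$, let
$$V[\phi]=\int\varphi\big(\langle x,(\psi_u\circ\phi)\sqrt{\det\nabla\phi}\,\rangle\big)\,du,$$
so that $V\circ G_s=V[\phi_s]$. Let $j_s=\det(\mathrm{Id}+s\nabla\tau)$. For small $s$, the change of variable $u\mapsto u+s\tau(u)$ gives
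$$V[\mathrm{id}+s\tau]=\int\varphi(\langle x,\psi_{u,s}\rangle)\,j_s(u)\,du,\qquad\psi_{u,s}(v)=\psi\big(v-u+s(\tau(v)-\tau(u))\big)\sqrt{j_s(v)} .$$
Dots will denote derivatives at $s=0$ along this straight path. Only increments and derivatives of $\tau$ occur, so
$$\|\dot\psi_u\|_{H^2}+|\dot\jmath(u)|\leq C\alpha(u),\qquad\|\ddot\psi_u\|_{H^2}+|\ddot\jmath(u)|\leq C\alpha(u)^2 .$$
With $\dot y=\langle x,\dot\psi_u\rangle$ and $\ddot y=\langle x,\ddot\psi_u\rangle$, we have
$$\dot V=\int(\varphi\,\dot\jmath+\nabla\varphi\cdot\dot y)\,du,\qquad\ddot V=\int\big(\varphi\,\ddot\jmath+2\dot\jmath\,\nabla\varphi\cdot\dot y+\nabla\varphi\cdot\ddot y+\nabla^2\varphi[\dot y,\dot y]\big)\,du,$$
where $\varphi$ and its derivatives are evaluated at $y_u$.

By (9), the first three terms in $\ddot V$ have $\sigma$-integral at most $C\alpha(u)^2(\mathfrak m+\mathcal E)$. The Hessian of $\varphi$ is not bounded uniformly in $\varepsilon_0$, so we integrate the last term by parts. Let $e$ be the $i$-th component of $\psi_u$, and let $F=\partial_k\varphi(y_u)\,\dot y_i\dot y_k$. Orthonormality of the filters gives
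$$\partial_i\partial_k\varphi(y_u)\,\dot y_i\dot y_k=\partial_eF-\partial_k\varphi(y_u)\,\partial_e(\dot y_i\dot y_k).$$
Since $|F|\leq C\alpha(u)^2w^2$, the bounds (4), (8) and (9) show that this term also has $\sigma$-integral at most $C\alpha(u)^2(\mathfrak m+\mathcal E)$. By (5),
$$\sigma(\ddot V)\leq C(\mathfrak m+\mathcal E)/\log\lambda .$$

*Step 5: conclusion.* We have $\phi_s=\mathrm{id}+s\tau+\frac{s^2}2\tau'+O(s^3)$ with $\tau'=(\tau\cdot\nabla)\tau$. Hence $DV=\dot V$ and $D^2V=\ddot V+D'V$, where $D'$ is the derivation associated with $\tau'$. The bound (7) also holds for $D'$, and with $F=1$ it gives $|\sigma(D'V)|\leq C\mathcal E$.

By (5), $|DV|\leq C\lambda R\,w$. Applying (7) with $F=DV$, we get
$$\sigma((DV)^2)\leq\sigma(D^2V)+C\lambda R\,\mathcal E\leq\frac{C_0}{\log\lambda}\,\mathfrak m+C\lambda R\,\mathcal E .$$
Here $C_0$ depends only on $\psi$, $\xi_0$ and the bound on $|\nabla\varphi|$. Choose $\lambda=\max(36,e^{C_0})$. Since $|DV|\leq\frac12+\frac12(DV)^2$, we obtain $\sigma(|DV|)\leq\mathfrak m+C\lambda R\,\mathcal E$. We conclude with (6). ∎

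### 3.3 Combining scales

Let $\Delta_t\rho=(\rho-\rho^t)/2$. Let $\ell\geq1$ and $R=\lambda^\ell R_0\leq n/4$. For $j\leq\ell$, the function $\Delta_t^j\rho$ is a combination of translates of $\rho$ by at most $R$. The absolute values of its coefficients sum to one, so $\mathcal E_R(\Delta_t^j\rho)\leq\mathcal E_{2R}(\rho)$. Applying Proposition 1 at the scales $R_0,\lambda R_0,\dots,\lambda^{\ell-1}R_0$ gives
$$|\Delta_t^\ell\rho|_{R_0}\leq2^{-\ell}\,\tilde\Pi(|\rho|)+CR\,\mathcal E_{2R}(\rho). \tag{10}$$
The same holds for boxes centered at any $u$. In that case we write $\mathcal E_{2R,u}$ and $w_{2R,u}$.

Inequality (10) extends to functions $\rho$ which are bounded with their derivative only on bounded sets, provided that $\tilde\Pi(w_{2R}^2|\rho|)<\infty$. To see this, multiply $\rho$ by a smooth cutoff of $\|x\|^2_{H^{-3}}/j^2$ and let $j\to\infty$.

We also need the moment bound
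$$\mathbb E\,w_{2R,u}(\tilde X)^4\leq CR^4. \tag{11}$$
Cover the box by $O(R^2)$ overlapping unit squares, indexed by $b$, with a smooth partition of unity. Expand each piece of a test function in the Dirichlet eigenfunctions $e_{b,j}$ of its square, with eigenvalues $\lambda_j$. This gives $(w_{2R,u}-1)^2\leq C\sum_{b,j}\lambda_j^{-2}\langle x,e_{b,j}\rangle^2$. Since $\sum_j\lambda_j^{-2}<\infty$, Minkowski's inequality and $\mathbf M(C)$ give (11).

*Proof of Theorem 1.* Let $\ell$ be the largest integer such that $R=\lambda^\ell R_0\leq\varepsilon_0^{-1/64}$. Since $n\geq L\geq1/\varepsilon_0$, we have $R\leq n/4$. Set $\Gamma=2^{\ell/2}$.

By (3) and Lemma 3, replacing $X$ by $\tilde X$ changes $\mathbb ES_L$ by at most $C\varepsilon_0$. By truncation and mollification, we may assume that $g$ is smooth and $|g|\leq\Gamma$, with the same Lipschitz constant. The second moment bound shows that this costs at most $C/\Gamma$.

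Fix a tile $Q$. Let $\mathcal B$ be the set of pairs $\beta=(\xi,\zeta)$, where $\xi$ lies in an $L^{-2}$-net of $\mathcal K$ and $\zeta\in\{\pm1,\pm i\}$. We may assume $|\mathcal B|\leq CL^4$. Write $g_u=g(y_u(x))$ and define
$$A_\beta=\frac1{L^2}\int_Q\operatorname{Re}(\zeta e^{-i\xi\cdot u})\,g_u\,du,\qquad\omega_\beta=\frac{e^{LA_\beta}}{\sum_{\beta'}e^{LA_{\beta'}}}.$$
The weights $\omega_\beta$ select the dominant frequency and phase in a smooth way. We have $\max_\beta A_\beta\leq\sum_\beta\omega_\beta A_\beta+L^{-1}\log|\mathcal B|$. So the term of $Q$ in Definition 1 is at most
$$\sqrt2\sum_\beta\omega_\beta A_\beta+C(\Gamma+\log L)/L .$$
The function $\nabla A_\beta$ and its first three spatial derivatives are bounded by $C/L^2$. Therefore
$$\|\nabla\omega_\beta\|_{H^3(u+B_{2R})}\leq C\omega_\beta R/L. \tag{12}$$

For $\beta=(\xi,\zeta)$, let $t=\pi\xi/|\xi|^2$. This is half a period, so $e^{-i\xi\cdot t}=-1$. Replacing $g_u$ by $\Delta_{-t}g_u=(g_u-g_{u-t})/2$ thus changes $A_\beta$ only by a boundary term, of size at most $C\Gamma/L$. We make this replacement $\ell$ times.

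Now condition on $\vartheta$, and let $\rho$ be the density of Lemma 3. Translation invariance and (10) give
$$\big|\tilde\Pi(\rho\,\omega_\beta\,\Delta_{-t}^\ell g_u)\big|=\big|\tilde\Pi(g_u\,\Delta_t^\ell(\rho\,\omega_\beta))\big|\leq\Gamma\big(2^{-\ell}\,\tilde\Pi(\rho\,\omega_\beta)+CR\,\mathcal E_{2R,u}(\rho\,\omega_\beta)\big).$$
The numbers $\tilde\Pi(\rho\,\omega_\beta)$ sum to one. By (12),
$$\mathbb E\sum_\beta\mathcal E_{2R,u}(\rho\,\omega_\beta)\leq\mathbb E\Big[w_{2R,u}(\tilde X)^2\big(\|\nabla\log\rho(\tilde X)\|_{H^3(u+B_{2R})}+CR/L\big)\Big].$$
We average over $u\in Q$ and over the tiles. By the Cauchy–Schwarz inequality, (11) and Lemma 3, the average of the right-hand side is at most $CR^3\varepsilon_0^{1/8}$. Collecting all terms,
$$\mathbb ES_L(X)\leq C\Big(\varepsilon_0+\frac1\Gamma+\frac{\Gamma\ell+\log L}L+\Gamma2^{-\ell}+\Gamma R^4\varepsilon_0^{1/8}\Big).$$
Since $\Gamma,\ell\leq R\leq\varepsilon_0^{-1/64}$, this is at most $C\varepsilon_0^\eta$ with $\eta=1/(128\log_2\lambda)$. ∎

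## 4 Regular textures and maximum entropy

### 4.1 The entropy cost of order

We pass from Fisher information to relative entropy by exponential tilting, as in the theory of transportation-information inequalities [12].

**Theorem 2 (Order and relative entropy).** *Assume* **A**. *If $\theta\in\Theta$, $0<\varepsilon\leq1$ and $\mathrm{KL}(\nu|\Pi_\theta)\leq\varepsilon N$, then*
$$\nu(S_L)\leq C\,(1/L+h+\varepsilon)^\eta .$$
*In particular, $\Pi_\theta(S_L\geq\delta)\leq\exp(-cN\delta^{1/\eta})$ whenever $C(1/L+h)^\eta\leq\delta\leq1$.*

*Proof.* By (3), $|S_L(x+e)-S_L(x)|\leq C\|e\|_{L^1}/N$. For $0\leq s\leq N$, let $\nu_s\propto e^{sS_L}\Pi_\theta$. By Lemma 1, this measure satisfies $\mathbf M(C)$. Moreover $I(\nu_s|\Pi_\theta)\leq Cs^2/N$. Theorem 1 gives
$$\log\Pi_\theta(e^{sS_L})=\int_0^s\nu_{s'}(S_L)\,ds'\leq Cs\,(1/L+h+s^2/N^2)^\eta .$$
Now use the entropy inequality $s\,\nu(S_L)\leq\mathrm{KL}(\nu|\Pi_\theta)+\log\Pi_\theta(e^{sS_L})$ with $s=N\sqrt\varepsilon$. For the last assertion, take for $\nu$ the measure $\Pi_\theta$ conditioned on $\{S_L\geq\delta\}$. ∎

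### 4.2 Macrocanonical and microcanonical models

For a continuous periodic image $x$ on $\mathbb R^2$, let $\bar f(x)$ be the mean of $\Phi(y_u(x))$ over the plane. Let $x_0$ be such an image, the exemplar, and let $a=\bar f(x_0)$.

**Definition 2.** *The macrocanonical model $\Pi^{\mathrm{ma}}$ minimizes $\mathrm{KL}(\nu|\mu_h)$ under the constraint $\nu(f)=a$. The microcanonical model $\Pi^{\mathrm{mi}}$ of width $\delta>0$ is $\mu_h$ conditioned on $\{|f-a|\leq\delta\}$.*

Minimizing $\mathrm{KL}(\cdot|\mu_h)$ is the same as maximizing the $J$-entropy of [4]. We use the following form of the non-degeneracy condition of [4, Theorem 1]. It holds if $\bar f$ has a differential of rank $p$ at $x_0$.

**E.** *For every $\theta\neq0$, there is a continuous periodic image $x$ such that $\theta\cdot\bar f(x)<\theta\cdot a$.*

**Theorem 3 (Absence of periodic order).** *Assume* **A** *and* **E**. *There are $C,\eta>0$, depending also on $x_0$, such that the following holds for $n\geq C$ and $0\leq h\leq1/C$. The macrocanonical model is a Gibbs measure with parameter $|\theta|\leq C$, and for every width $\delta\geq n^{-1/3}$,*
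$$\Pi^{\mathrm{ma}}(S_L)\leq C(1/L+h)^\eta,\qquad\Pi^{\mathrm{mi}}(S_L)\leq C(1/L+h)^{\eta/3}.$$

*Proof.* We first bound the parameters uniformly in $n$ and $h$. Let $\mathcal L(\theta)=N^{-1}\log\int e^{-N\theta\cdot(f-a)}d\mu_h$. By **E** and compactness of the sphere, there are $c>0$ and finitely many periodic images $x_j$ such that $\min_j\theta\cdot(\bar f(x_j)-a)\leq-2c|\theta|$ for all $\theta$.

Restrict $x_j$ to $[0,n)^2$. Let $M$ be the multiplier in the proof of Lemma 3, with $\varepsilon_0$ replaced by a small fixed number. Let $\nu_j$ be the law of $x_j+(\mathrm{Id}-M)W$, projected on $E_h$ if $h>0$. Then $|\nu_j(f)-\bar f(x_j)|\leq c$ for large $n$ and small $h$. Only $O(N)$ Fourier modes have their variance changed, each by a bounded factor, so $\mathrm{KL}(\nu_j|\mu_h)\leq CN$. The entropy inequality yields
$$\mathcal L(\theta)\geq c|\theta|-C .$$

Since $\mathcal L(0)=0$, for every $s\geq0$ the convex function $\mathcal L(\theta)+s|\theta|$ has a minimizer $\theta_s$ in a fixed ball $\Theta$. The first order condition gives $|\Pi_{\theta_s}(f)-a|\leq s$ and $\theta_s\cdot(\Pi_{\theta_s}(f)-a)=s|\theta_s|$. Hence
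$$\mathrm{KL}(\Pi_{\theta_s}|\mu_h)=-N(\mathcal L(\theta_s)+s|\theta_s|)\leq CN. \tag{13}$$
For $s=0$, every $\nu$ with $\nu(f)=a$ satisfies
$$\mathrm{KL}(\nu|\mu_h)=\mathrm{KL}(\Pi_{\theta_0}|\mu_h)+\mathrm{KL}(\nu|\Pi_{\theta_0}). \tag{14}$$
So $\Pi^{\mathrm{ma}}=\Pi_{\theta_0}$, and Theorem 2 gives the first bound.

For the second bound, take $s=\delta-n^{-1/3}$, $\Pi=\Pi_{\theta_s}$ and $\Omega=\{|f-a|\leq\delta\}$. Cut $\mathbb T$ into rectangles with integer corners and sides of order $\sqrt n$. Let $\nu$ be the product of the marginals of $\Pi$ on these rectangles. Since $\mu_h$ is a product measure, $\mathrm{KL}(\nu|\mu_h)\leq\mathrm{KL}(\Pi|\mu_h)$.

The vector $y_u^h$ has the same law under $\nu$ and $\Pi$, except for a fraction $O(n^{-1/2})$ of the positions $u$. Under $\nu$, these vectors have bounded second moments and are independent at distances larger than $C\sqrt n$. It follows that $\nu(|f-\Pi(f)|^2)\leq C/n$, and so $\nu(\Omega)\geq1-Cn^{-1/3}$.

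The inequality $\nu(\Omega)\log(1/\mu_h(\Omega))\leq\mathrm{KL}(\nu|\mu_h)+\log2$ now gives
$$-\log\mu_h(\Omega)\leq\mathrm{KL}(\Pi|\mu_h)+CNn^{-1/3}.$$
Together with (13), this yields
$$\mathrm{KL}(\Pi^{\mathrm{mi}}|\Pi)\leq-\log\mu_h(\Omega)+N\delta|\theta_s|+N\mathcal L(\theta_s)\leq CNn^{-1/3}.$$
We conclude with Theorem 2 and $L\leq n$. ∎

Theorem 2 and (14) also describe what a spectrum constraint adds. Suppose that $\nu$ matches the features and has order $\nu(S_L)\geq\delta$, where $C(1/L+h)^\eta\leq\delta\leq1$. Then its entropy is below the maximum by at least $cN\delta^{1/\eta}$. In this regime, a constraint which enforces Fourier peaks is never redundant with the local features.

### 4.3 The role of the pixel grid

**Proposition 2.** *For $h=1$, there is a network satisfying* **A**, *with one filter and one feature, and there are $\theta$, $g$ and $\mathcal K$ such that $\Pi_\theta(S_n)\geq c>0$ for all large even $n$.*

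*Proof.* Let $\psi(u)=\chi(u_1)\chi(u_2)$, where $\chi\in C_c^\infty(-1,1)$ is odd, has unit norm and is non-negative on $(0,1)$. For a grid point $u$, the function $\psi_u^h$ is a $2\times2$ checkerboard of some amplitude $b>0$. Take $\Phi(y)=\log\cosh(\beta y)$ and $\theta=-1$.

Writing each hyperbolic cosine as a sum over a sign $s_u$ shows that $\Pi_\theta$ is the law of $\beta\sum_us_u\psi_u^h+W$, with $W\sim\mu_h$ independent of the signs. The signs have weight $\exp(\frac{\beta^2}2\|\sum_us_u\psi_u^h\|^2)$. The staggered signs $(-1)^{u_1+u_2}s_u$ therefore form a ferromagnetic Ising model, with nearest neighbor coupling $2\beta^2b^2$ and diagonal coupling $\beta^2b^2$.

For large $\beta$, the Griffiths inequality and the Peierls argument [8] bound the mean squared magnetization from below, uniformly in $n$. Take $g(y)=y$ and $(\pi,\pi)\in\mathcal K$. Since $\hat\psi(\pi,\pi)\neq0$, the Fourier coefficient at $(\pi,\pi)$ in Definition 1 is a fixed non-zero multiple of the magnetization, plus a Gaussian term of size $O(1/n)$. ∎

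## 5 Minimization and sampling algorithm

### 5.1 Combining dynamics

Let $h>0$. We consider the Langevin recursion
$$X_{k+1}=X_k-\gamma_k\big(X_k+\nabla U_{\theta_k}(X_k)\big)+\sqrt{2\gamma_k}\,Z_{k+1}. \tag{15}$$
The steps $0<\gamma_k\leq\bar\gamma\leq1$ are deterministic, and $Z_{k+1}\sim\mu_h$ is independent of the past. The parameter $\theta_k\in\Theta$ may depend on the past in any way. For a run of $K$ iterations, define its duration and the mean speed of the parameter by
$$T=\sum_{k<K}\gamma_k,\qquad v=\frac1T\sum_{k<K}\mathbb E|\theta_{k+1}-\theta_k| .$$

**Theorem 4 (Loss of order along the algorithm).** *Assume* **A**, *and let $X_0$ satisfy $\mathbf M(\kappa)$. With the exponent $\eta$ of Theorem 1,*
$$\frac1T\sum_{k<K}\gamma_k\,\mathbb ES_L(X_k)\leq C\Big(\frac1L+h+\frac{\bar\gamma}{h^2}+v+\frac{\log(e/h)}T\Big)^{\eta/4}.$$
*The constant $C$ depends only on $\psi,\Phi,\Theta,g,\mathcal K$ and $\kappa$.*

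The initialization may be the tiled exemplar itself, or a Gaussian field with its mean and covariance. For a fixed parameter, take $\gamma_k=h^3$ and $K=h^{-5}$. The average order is then at most $C(1/L+h)^{\eta/4}$, whatever the image size.

SOUL, with projection on a compact convex set $\Theta$, is a special case of (15). With one Langevin step per update and parameter steps $\delta_k$, we have
$$v\leq\frac1T\sum_{k<K}\delta_k\,\mathbb E|f(X_{k+1})-a|\leq \frac CT\sum_{k<K}\delta_k ,$$
by the moment bound proved below. So $v$ is small when the two time scales are separated. If $\delta_k$ is proportional to $\gamma_k$, as in the step sizes used in [4], then $v$ is small as soon as the iterates match the features in time-averaged mean error.

### 5.2 Entropy dissipation

We use a standard identity [3,7]. Let $dY_t=(-Y_t+b_t)\,dt+\sqrt2\,dB_t$ in $E_h$, where $b$ is adapted and $\int\mathbb E\|b_t\|^2dt<\infty$. Suppose that the initial law has finite entropy relative to $\mu_h$. Then the laws $\nu_t=q_t\mu_h$ have time-integrable Fisher information, and in the integrated sense
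$$\tfrac d{dt}\mathrm{KL}(\nu_t|\mu_h)=\mathbb E\langle b_t-\nabla\log q_t,\nabla\log q_t\rangle .$$
For Lipschitz $U$, the Fokker–Planck equation gives $\frac d{dt}\nu_t(U)=\mathbb E\langle b_t-\nabla\log q_t,\nabla U\rangle$. Add the two identities and use Young's inequality. For $\Pi\propto e^{-U}\mu_h$, we get
$$\tfrac d{dt}\mathrm{KL}(\nu_t|\Pi)\leq-\tfrac12I(\nu_t|\Pi)+\tfrac12\mathbb E\|b_t+\nabla U(Y_t)\|^2. \tag{16}$$

*Proof of Theorem 4.* Let $\varepsilon_1$ be the quantity in parentheses in the statement. We may assume that it is small.

*Moments.* Let $t_k=\sum_{j<k}\gamma_j$. As in [20], we interpolate (15) by a process $Y_t$ with $Y_{t_k}=X_k$, whose drift on $[t_k,t_{k+1})$ is $-X_k-\nabla U_{\theta_k}(X_k)$. Thus $b_t=Y_t-X_k-\nabla U_{\theta_k}(X_k)$.

Let $e$ have unit norm and be supported in a unit square. Unrolling (15) writes $\langle Y_t,e\rangle$ as a sum of three terms. The first is $\langle X_0,e\rangle$ times a factor in $[0,1]$. The second is bounded by $C$, because of (1). The third is a centered Gaussian of variance at most $2$. So $Y_t$ satisfies $\mathbf M(C)$ for all $t$. For $t\in[t_k,t_{k+1})$, it follows that
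$$\mathbb E|y_u(Y_t)-y_u(X_k)|^2\leq C\bar\gamma,\qquad\mathbb E\|Y_t-X_k\|^2\leq CN\bar\gamma/h^2,\qquad\mathbb E\|b_t\|^2\leq CN. \tag{17}$$

*Entropy bound.* Let $W\sim\mu_h$ be independent of the rest. On $[0,1]$, the process $Y_t+(1-t)e^{-t}(W-X_0)$ starts from $W$ and ends at $Y_1$. It is an Ornstein–Uhlenbeck process with additional drift $b_t-e^{-t}(W-X_0)$. Girsanov's theorem gives $\mathrm{KL}(\nu_1|\mu_h)\leq CN/h^2$.

Now use (16) with $U=0$, together with the Gaussian logarithmic Sobolev inequality $I\geq2\,\mathrm{KL}$. We obtain
$$\mathrm{KL}(\nu_t|\mu_h)\leq CN\qquad\text{for }t\geq t_*=1+2\log(1/h).$$

*Freezing the parameter.* Cut $[t_*,T]$ into windows of length $\varepsilon_1^{-1/2}$ and discard the last incomplete one. The windows cover $[0,T]$ except for a fraction at most $C\sqrt{\varepsilon_1}$. Fix an $\varepsilon_1$-net of $\Theta$ with at most $C\varepsilon_1^{-p}$ points.

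In a window starting at time $s$, let $\vartheta$ be the point of the net closest to the parameter in use at time $s$. Conditioning on $\vartheta$ increases the mean relative entropy by at most $C\log(1/\varepsilon_1)$. This is at most $CN$, since $N\geq L^2\geq\varepsilon_1^{-2}$. Also $\mathbb E|U_\vartheta(Y_s)|\leq CN$, and Gaussian concentration gives $\log\int e^{-U_\vartheta}d\mu_h\leq CN$. Therefore
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_s|\vartheta)\,\big|\,\Pi_\vartheta\big)\leq CN. \tag{18}$$

For $t$ in the window, let $\varepsilon(t)=N^{-1}\mathbb E\,I(\mathrm{law}(Y_t|\vartheta)|\Pi_\vartheta)$. Apply Lemma 2 to $(\vartheta,Y_t)$, with $z_u=y_u^h(X_k)$ and $\iota=C\sqrt{\bar\gamma}$. With (1), (2) and (17), this gives
$$\begin{aligned}\frac1N\mathbb E\|b_t+\nabla U_\vartheta(Y_t)\|^2&\leq C\Big(\frac{\bar\gamma}{h^2}+\mathbb E|\theta_k-\vartheta|^2+\bar\gamma^{1/4}\big(1+\sqrt{\varepsilon(t)}\big)\Big)\\&\leq C\varepsilon_1^{1/4}+C\,\mathbb E|\theta_k-\vartheta|+\tfrac12\varepsilon(t).\end{aligned}$$
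The quantity $|\theta_k-\vartheta|$ is at most $\varepsilon_1$ plus the variation of the parameter over the window. Its expectation, averaged over the windows, is thus at most $\varepsilon_1+Cv\,\varepsilon_1^{-1/2}\leq C\sqrt{\varepsilon_1}$.

*Conclusion.* The variable $\vartheta$ is known at time $s$, so (16) holds on the window conditionally on $\vartheta$. Integrate it over each window, use (18), and absorb the term $\frac12\varepsilon(t)$. The average of $\varepsilon(t)$ over all windows is then at most $C\varepsilon_1^{1/4}$.

By Theorem 1 and Jensen's inequality, the average of $\mathbb ES_L(Y_t)$ over the windows is at most $C\varepsilon_1^{\eta/4}$. The discarded times contribute at most $C\sqrt{\varepsilon_1}$. Finally, (3) and (17) give $\mathbb E|S_L(Y_t)-S_L(X_k)|\leq C\sqrt{\bar\gamma}$. ∎

## 6 Perspectives

Within the class studied here, and at fine resolution, neither the choice of a fixed local network nor the initialization can preserve a regular texture at all scales and all times. Order must come from another source, such as the pixel grid or a non-local constraint of the kind used in [11,14].

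Several questions remain open. Theorem 4 controls time averages, and we do not know whether the same bound holds for the last iterate. Assumption **A** excludes unclipped Gram matrices, which grow quadratically. The flat reference $J=1$ and the unprojected parameters used in the experiments of [4] are not covered either. Finally, our exponent is far from optimal. A sharp value in terms of the contrast of the exemplar would tell at which image size the loss of order becomes visible.
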